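# ON Q-MATRICES, RIGIDITY AND SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sufficiently large $n$ there is a nondegenerate $n\times n$ Q-matrix such that all nearby Q-matrices arise from it by rescaling rows and columns. More generally, let $Z$ be a nonempty compact set defined by finite unions and intersections of weak polynomial inequalities with integer coefficients. For all sufficiently large $n$, depending on $Z$, some open subset of the space of nondegenerate $n\times n$ Q-matrices modulo rescaling is homeomorphic to $Z$.

## 1. Background

This paper is about the following question: how freely can a Q-matrix be moved without ceasing to be one?

The linear complementarity problem $(q,M)$ asks for $w,z$ such that

$$w=q+Mz,\qquad w,z\ge0,\qquad w^Tz=0. \tag{1}$$

The class Q consists of the square matrices for which (1) is solvable for every $q$. A matrix is *nondegenerate* if none of its principal minors vanishes.

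Regard the columns of $[I,-M]$ as $n$ pairs of points on $S^{n-1}$. Choosing one point from each pair gives a spherical simplex, and $M\in Q$ means that these $2^n$ simplices cover the sphere [6], [10]. They are then called a *Q-arrangement*. Invertible linear maps preserve this property. In matrix terms, Q is invariant under the *rescalings* $M\mapsto DMD'$, where $D,D'$ are positive diagonal matrices.

Cottle and von Randow [3] proved that, for a nondegenerate Q-arrangement, the origin is interior to the convex hull of the centroids of the spherical sectors. They refuted the converse by observing that this condition survives small perturbations, whereas a Q-matrix found by Watson [11] does not. Kelly and Watson [6] found a nondegenerate unstable example of order four. Later work has supplied recognition algorithms [4], [8] and criteria in low dimensions [5].

These examples show that *some* small motion can uncover the sphere. We show that it can happen for every small motion other than the trivial ones. In fact, the motions that preserve the covering can be prescribed.

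**Theorem.** *Let $Z\subset\mathbb R^d$ be a nonempty compact set obtained by finite unions and intersections from sets $\{f\ge0\}$ with $f\in\mathbb Z[x_1,\dots,x_d]$. For every sufficiently large $n$ there are an affine map $x\mapsto M(x)\in\mathbb R^{n\times n}$ with rational coefficients and an open set $U$ of nondegenerate matrices such that*

$$Q\cap U=\{DM(x)D' : x\in Z,\ D,D'\text{ positive diagonal}\}. \tag{2}$$

*On this set, $x$ is a continuous rational function of $DM(x)D'$, with rational coefficients.*

Taking $Z$ to be a single point gives the following.

**Corollary.** *For all large $n$ there is a nondegenerate Q-arrangement on $S^{n-1}$ such that every sufficiently close Q-arrangement is a linear image of it. Given a real algebraic number, for $n$ large enough one can also require that number to lie in the field generated by the entries of every nearby Q-matrix.*

All arrangements near such a rigid one satisfy the centroid condition of [3], but only its linear images cover the sphere.

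The Theorem is in the spirit of Mnëv's universality theorem [7] and of the work of Adiprasito and Padrol on projectively unique polytopes [1]. The particular difficulty is that (2) leaves no free parameters besides rescaling. The entries that impose the constraints must therefore be constrained as well.

Section 2 constructs a matrix $E$ that carries out finitely many tests. In Section 3 we border it by a large identity block, each index of which can make a small rank-one correction to $E$. The right-hand side decides which corrections are made. The main test requires a certain minor to be either zero or not very small. Section 4 shows that $M(x)$ passes all the tests. Section 5 shows that the vanishing minors must persist in nearby Q-matrices, and that they determine the whole matrix, including $E$. A geometric lemma is proved in the Appendix. The orders $n$ obtained are very large.

We use standard facts from [2]. A matrix $E$ is in $R_0$ if $(0,E)$ has only the zero solution. In that case the solutions of $(p,F)$ are $O(|p|)$, uniformly for $F$ near $E$, and limits of solutions are solutions.

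Call $p$ *stable* for $E$ if the map $\xi\mapsto\xi_--E\xi_+$ has nonzero degree over $p$ on some bounded open set. Then the complementarity problem with

$$w=p'+Ez+\psi(z) \tag{3}$$

is solvable whenever $p'$ is near $p$ and $\psi$ is continuous with $|\psi(z)|\le\varepsilon|z|$, for $\varepsilon$ small. We write $F/P$ for the Schur complement of $F_{PP}$ in $F$.

## 2. Construction of a testing matrix

For $\alpha=1,\dots,r$, suppose we are given the following rational data:

- a nondegenerate matrix $N_\alpha$ on an index set $L_\alpha$, called a *block*;
- a full-dimensional polytope $K_\alpha\subset\mathbb R^{L_\alpha}$;
- a finite nonempty set $W_\alpha$ of right-hand sides;
- a vector $q^0_\alpha$ such that $(q^0_\alpha,N_\alpha)$ has no solution.

Assume that $(q,N_\alpha)$ has no solution $z\in\partial K_\alpha$ when $q$ lies on a segment from $q_\alpha^0$ to a point of $W_\alpha$. Let $L$ be the disjoint union of the blocks. Fix compact sets $K'_\alpha\subset\operatorname{int}K_\alpha$, sets $\Pi_\alpha\subset L\setminus L_\alpha$ with $\Pi_1=\emptyset$, and $\rho>0$.

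**Lemma 1.** *There are a rational matrix $E\in R_0$, on an index set $L\cup L^+$, and sets $P_\alpha$ with $P_1=\emptyset$, $P_\alpha\cap L=\Pi_\alpha$ and $E_{P_\alpha P_\alpha}$ nonsingular, which have the following properties. Write $(p^\alpha,E^\alpha)$ for the principal pivot transform of $(p,E)$ on $P_\alpha$. Call $p$ admissible for $\alpha$ if $(p^\alpha+E^\alpha z)_j>0$ for all $j\notin L_\alpha$ and $z\in K'_\alpha$.*

(a) *$E_{LL}=\bigoplus N_\alpha$. The columns in $L_\beta$ vanish on the rows in $(P_\beta\cup P_r)\cap L^+$.*

(b) *Every $p\ne0$ is either stable or has a positive multiple that is admissible for some $\alpha$, with $p^\alpha_{L_\alpha}$ within $\rho$ of $W_\alpha$.*

(c) *For each $q\in W_\alpha$ there is a $p$, admissible for $\alpha$ and with $p^\alpha_{L_\alpha}=q$, such that every solution of $(p^\alpha,E^\alpha)$ is supported on $L_\alpha$ and lies in $K_\alpha$.*

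*The size of $L^+$ does not depend on the $\Pi_\alpha$. It is polynomially bounded in $|L|$, $\sum|W_\alpha|$ and the numbers of facets of the $K_\alpha$, and it can be given any residue modulo 8.*

*The construction is random and succeeds with probability at least $1/2$. The events $j\in P_\alpha$, for $j\in L^+$ and $1<\alpha<r$, are decided by independent fair coins, except that each $j$ is withheld from at most two of these sets.*

The proof is in the Appendix. We apply the lemma twice.

**Lemma 2.** *For each sign $\varsigma=\pm1$ there are a rational $G\in R_0$ with $G_{11}=1$, a rational vector $v$ with $v_1=\varsigma$, and $\varepsilon>0$, such that:*

(i) *the problem with $w=p+Gz+\psi(z)$ is solvable whenever $\varsigma p_1\le0$ and $\psi$ is continuous with $|\psi(z)|\le\varepsilon|z|$;*

(ii) *$(v,G)$ has no solution.*

*Both properties persist under small changes of $G$.*

*Proof.* In Lemma 1 take $r=1$, $N_1=\operatorname{diag}(1,-1)$, $q^0_1=(0,-1)$, $W_1=\{(\varsigma,1)\}$ and $K_1=[-2,-1]^2$. Part (c) gives $v$. By (b), every unit vector with $\varsigma p_1\le0$ is stable, so compactness and homogeneity give (i). □

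We next describe the blocks for the second application. Each begins with indices of three kinds: *switches*, *outputs* and *spares*. One switch $c$ and one output $m$ are distinguished. The other outputs are called *meters*.

A *test* consists of a meter $o$ and a list of *branches* $(\sigma,\varsigma)$. Here the $\sigma$ are distinct sets of at most two switches, and $\varsigma=\pm1$. Put $o(\sigma)=m$ if $c\in\sigma$, and $o(\sigma)=o$ otherwise. A switch is *enabled* in a test if it occurs in one of its branches. Each block has finitely many tests.

For every test and every set $\sigma$ of at most two enabled switches, add an index $\kappa$. If $(\sigma,\varsigma)$ is a branch, also add a copy of the matrix $G$ of sign $\varsigma$. Its first index is identified with $o(\sigma)$, and its other indices form a new set $I$. Finally, add one index $f$ to the block. Put

$$D_\sigma(z)=\sum_{l\in\sigma}(1-z_l)+\sum_{l\text{ enabled},\ l\notin\sigma}z_l .$$

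The linear terms of the following equations define $N_\alpha$. Their constant terms define the vector $q\in W_\alpha$ belonging to a given test with meter $o$.

$$\begin{aligned}
w_l&=1-z_l\ \text{ (enabled switches)},& w_l&=3-z_l\ \text{ (other switches)},\\
w_o&=z_c+z_o+\cdots,& w_{o'}&=1+z_c+z_{o'}+\cdots\ \text{ (other meters)},\\
w_m&=1-z_c+z_m+\cdots,& w_j&=1+z_j\ \text{ (spares)},\\
w_\kappa&=\pm1+3D_\sigma(z)+z_\kappa,& w_f&=10-z_f,
\end{aligned}$$

$$w_I=D_\sigma(z)\mathbf 1+G_{I1}z_{o(\sigma)}+G_{II}z_I+v_Iz_\kappa .$$

The sign in $w_\kappa$ is plus exactly when $\sigma$ is a branch. The dots stand for the terms $G_{1I}z_I+v_1z_\kappa$ of all copies of $G$ attached to that output. Rows $\kappa$ and $I$ belonging to other tests receive the constant term 20.

Without the sets $I$, the matrix is triangular with diagonal entries $\pm1$. A small generic rational change in the diagonals of the $G_{II}$ therefore makes $N_\alpha$ nondegenerate.

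Define $K_\alpha$ by $z_l\ge-1$ and $\sum z_l\le5/2$ for the switches, and by $|z_j|\le\eta$ for all other indices, with $\eta$ small. Let $a$ be the indicator vector of $f$ and all the indices $\kappa$.

We claim that for $\tau\ge0$, every solution of $(q-\tau a,N_\alpha)$ in $K_\alpha$ is the indicator vector $\mathbf1_\sigma$ of a branch. Its switch part is $\mathbf1_\sigma$ for some set $\sigma$ of at most two enabled switches. The corresponding row $\kappa$ forces $\sigma$ to be a branch and $\tau\le1+\eta$. All rows outside $\sigma\cup\{o(\sigma),\kappa\}\cup I$ then have $w_j>0$. Hence the coordinates in $\{o(\sigma)\}\cup I$ solve $(z_\kappa v,G)$. By Lemma 2, they and $z_\kappa$ vanish. This proves the claim.

Now take $q^0_\alpha=-Ta$ with $T$ large. Row $f$ makes this right-hand side infeasible. It also shows that any feasible point of $[q^0_\alpha,q]$ is within $O(1/T)$ of a bounded part of the half-line just considered. By compactness, no such point has a solution on $\partial K_\alpha$.

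Thus Lemma 1 applies. Take $K'_\alpha$ to be a neighborhood of the vectors $\mathbf1_\sigma$, take $\rho$ small, and let $E$ be the resulting matrix.

Consider (3), with $p$ in place of $p'$, where $\psi(0)=0$ and $\psi$ has a small Lipschitz constant. For a branch in block $\alpha$, let $z^\sigma$ be the unique vector supported on $P_\alpha\cup\sigma$ for which $w$ vanishes on $P_\alpha\cup\sigma$. It exists by the contraction principle. Say that a test *fails* if

$$\varsigma\, w_{o(\sigma)}(z^\sigma)>0\quad\text{for all its branches }(\sigma,\varsigma). \tag{4}$$

In the linear case $Ez+\psi(z)=Fz$, the quantity $w_{o(\sigma)}(z^\sigma)$ equals

$$b_o+\sum_{l\in\sigma}z^\sigma_l\,(F/P_\alpha)_{ol}\qquad\text{or}\qquad b_m+\sum_{l\in\sigma\setminus c}z_l^\sigma\,(F/(P_\alpha\cup c))_{ml}, \tag{5}$$

according as $c\notin\sigma$ or $c\in\sigma$. The numbers $b_o,b_m$ do not depend on $\sigma$.

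**Lemma 3.** *There are $\varepsilon_0,C>0$ with the following properties.*

(a) *If $\operatorname{Lip}\psi\le\varepsilon_0$ and (3) has no solution, then, after a positive change of scale in $p,w,z$, some test fails. For its branches, $|z^\sigma|\le C$ and $z^\sigma_l\in[\frac12,2]$ for $l\in\sigma$.*

(b) *Let $\|F-E\|\le\varepsilon_0$. Suppose that for some test there are $|b_o|,|b_m|\le\varepsilon_0$ for which the expressions (5) satisfy (4), whatever the values $z_l^\sigma\in[\frac12,2]$. Then $(p,F)$ has no solution for some $p$ with $|p|\le C$.*

*Proof.* (a) For $p=0$, the vector $z=0$ is a solution. By compactness it suffices to find $\varepsilon_0$ near each unit vector $p$, and stable vectors cause no difficulty.

Otherwise Lemma 1(b) supplies a test. Fix one of its branches and eliminate the variables in $P_\alpha\cup\sigma$. Set all remaining $z_j$ to zero except those in $\{o(\sigma)\}\cup I$. What is left is a problem as in Lemma 2, whose right-hand side is the restriction of $w(z^\sigma)$. This right-hand side is $O(\rho)+o(1)$ as $\varepsilon_0\to0$.

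If this branch violates (4), the reduced problem has a solution of that size. The other basic variables remain positive, by the displayed equations and admissibility. So (3) has a solution.

(b) Start with the $p$ given by Lemma 1(c) for this test. All solutions of nearby problems are close to the solutions given by the branches. They therefore solve one of the reduced problems above.

The coordinates $p_o$, $p_m$ and $p_I$ do not affect any $z^\sigma$. Adjust the first two slightly to obtain $b_o,b_m$. Then adjust each $p_I$ slightly so that the reduced right-hand side is a positive multiple of the corresponding $v$. This is possible by (4). Lemma 2(ii) now excludes every solution. □

## 3. Construction of $M(x)$

Write $Z$ as an intersection of unions of sets $\{f\ge0\}$. Write each $f$ as a sum of monomials with coefficients $\pm1$, allowing repetitions. Let $r$ be large, depending on $Z$.

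**The tests.** Each test has a *count* $s$, two switches $l^\pm$ of its own, and the branches

$$(\{c\},+),\qquad(\{c,l^+\},-),\qquad(\{c,l^-\},-). \tag{6}$$

Each block $\alpha<r$ has some switches called *inputs*. It also has nine *groups*, each consisting of 199 pairs of switches $d^+,d^-$. There is one *gap test* for each choice of meter $o$, input $i$, group, sign $\varsigma$ and count $s\in\{0,1,2,4,99\}$. Its branches are (6) together with

$$(\emptyset,\varsigma),\quad(\{i\},-\varsigma),\quad(\{d^{-\varsigma}\},-\varsigma),\quad(\{i,d^{\varsigma}\},\varsigma), \tag{7}$$

where the last two occur for every pair in the group.

Blocks $2,\dots,r-1$ have one meter and one input each. The meters of block 1 form five sets $O_0,\dots,O_4$ of nine elements. Its inputs form four sets $I_1,\dots,I_4$ of nine elements, together with two more inputs $k_0,k_1$.

Block 1 contains all the spares. There is a pair of spares, a *sender* and a *receiver*, for each variable and for each occurrence of a variable in a monomial. There are also $2r^4$ spares called *relays*. The switches $d^\pm$ count as senders too, and the meters of the blocks $\alpha<r$ count as receivers. Let $\Omega$ be the set of all senders, receivers and relays.

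A matrix position is *free* if one of its indices is a sender and the other is a receiver in the same block. The matrix $E$ vanishes in these positions. We denote an array of entries for them by $e$. For small $\varrho>0$ put $\delta=\varrho^{r^4}$, and define $e(x)$ as follows:

- the entry $(o,d^\pm)$ is $\pm\delta$ for each meter $o$;
- the entry (receiver, sender) of each pair belonging to $x_a$ is $\varrho x_a$;
- all other free entries are zero.

Block $r$ has one meter $o$, and its tests will enforce this form of $e$. A *diagram* has inputs $i_1,i_2,\dots$ of its own in block $r$, and a finite set of *links* $k\to j$. Here $k$ is one of these inputs or lies in $\Omega$, and $j\in\Omega\cup\{o\}$.

Start with the matrix whose only nonzero entries are the diagonal entries $\pm1$ of $E$ on $\Omega$ and the free entries $e$. For each link, add $\pm\varrho$ in position $(j,k)$. Let $t_l$ be the entry $(o,i_l)$ of the Schur complement of $\Omega$. The diagram is *satisfied* if some $t_l\ge0$.

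**Lemma 4.** *There is a list of diagrams, of total size polynomial in $r$ and independent of $\varrho$, such that a small array $e$ satisfies them all if and only if $e=e(x)$ for some $x\in Z$.*

*Proof.* Two diagrams with opposite signs impose an equation. The links $i\to k$ and $j\to o$ give $\pm\varrho^2$ times the entry $(j,k)$ of the inverse of the matrix on $\Omega$. First require all free (sender, receiver) entries of this inverse to vanish. This is equivalent to the vanishing of the same entries of $e$.

All remaining diagrams will be acyclic, so that each $t_l$ is a signed sum over paths. One path forces a free entry to be zero. Two paths equate two entries. A path through relays, together with a path through a free entry, forces that entry to be $\pm\delta$. This gives $e=e(x)$ for some $x$.

A monomial is represented by a path through its own sender–receiver pairs. Pad these paths with relays so that all carry the same power of $\varrho$. Then $t_l$ can be made a positive multiple of any of the defining polynomials $f(x)$. Use one diagram for each union in the description of $Z$. □

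To each diagram corresponds a *clause test*, whose count is twice its number of links. It has one further switch $l^*$ of its own. Its branches are (6) together with

$$(\{c,l^*\},-),\qquad(\emptyset,+),\qquad(\{i_l\},-)\ \text{ for all }l. \tag{8}$$

**The pivot sets.** Put $\Pi_r=\Omega$. For $1<\alpha<r$, choose a uniformly random subset of $L\setminus L_\alpha$. In each block, toss a coin to delete from this subset either the senders or the receivers. The result is $\Pi_\alpha$.

The order of $E$ is polynomial in $r$, and each requirement below fails with probability exponentially small in $r$. We may therefore assume:

(P1) for $j\ne k$, some $1<\alpha<r$ has $j\in P_\alpha$ and $k\notin P_\alpha\cup L_\alpha$;

(P2) for each position $(j,k)$ that is not free, some $1<\alpha<r$ has $j,k\in P_\alpha$.

For a gap test, $(F/P_\alpha)_{oi}$ involves no free entry of $F$.

**A generic adjustment.** Keep the columns of $E$ indexed by switches, meters and spares. Perturb the others to obtain a generic rational matrix $E^0$ within $\varepsilon_0/2$ of $E$. Let $\ell^\alpha$ be the row vector supported on $P_\alpha\cup\{c,m\}$, equal to 1 at $m$, that annihilates the columns $P_\alpha\cup c$ of $E^0$.

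Then $E^0$ is nondegenerate, and the restrictions of $\ell^1,\dots,\ell^r$ to the $r$ outputs $m$ are linearly independent. Indeed, both statements hold when the perturbed columns are replaced by the corresponding columns of the identity matrix, so they hold generically. Fix $j_0\in L^+$. Column $j_0$ of $E^0$ has no zero entry.

For $\mu=1,\dots,4$, let $Y^\mu$ be a rational column vector that equals 1 on $\{j_0\}\cup O_0\cup O_\mu$. Choose its entries at the outputs $m$ so that $\ell^\alpha Y^\mu=1$ for all $\alpha$, and let its other entries be zero.

Let $\bar s$ be the largest count. Choose $\gamma$, the reciprocal of an integer, so that $2\gamma\|\ell^\alpha\|_\infty<1/(100\bar s)$ for all $\alpha$.

Everything so far is now fixed. Let $B\to\infty$ through the integers, and put

$$h=B^{-3},\qquad\varrho=\gamma h^2 .$$

Form $E(e)$ from $E^0$ by inserting the free entries $e$ and, for each test of count $s$, the entries

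$$E_{ml^+}=-(s+\tfrac1{10})h,\qquad E_{ml^-}=(s-\tfrac1{10})h,\qquad E_{ml^*}=(2s-\tfrac12)h^2. \tag{9}$$

Let $X^\mu$ be the row vector equal to $\mp h$ at all switches $l^\pm$, to $h^2$ on $I_\mu$, to $(-1)^\mu h^2$ at $k_0$, and to zero elsewhere.

**A set of values.** Write $e_j$ for the coordinate vectors. Let $1<\alpha<r$, with meter $o$ and input $i$, and let

$$f\in\{0,\ h^3Y^\mu,\ \gamma h^3e_j\ (j\ne j_0)\},\qquad g\in\{0,\ 3\gamma X^\mu,\ \gamma h^3e_k^T\ (k\ne k_0)\}.$$

Each list is an affine basis. Define

$$\Delta=99\,Y^\mu X^\mu+fe_i^T+e_og+\theta e_oe_i^T, \tag{10}$$

where $\theta$ is chosen so that $((E(e)-\Delta)/P_\alpha)_{oi}=0$. Column $i$ of $E(e)$ vanishes on $P_\alpha\cup o$, so $\theta=O(h^3)$.

A determinant is affine in each rank-one summand of its matrix. The entries (9) make up $r$ such summands. Hence, for fixed $\alpha$ and $\mu$, the numbers $\theta$ have a common denominator of size $O(h^{-3r-9})$. All of them, together with $h^3$, therefore have a common denominator $H=O(h^{-13r^2})$.

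Using binary expansions, choose a symmetric set $V\subset H^{-1}\mathbb Z\cap[-h^2,h^2]$ of size $O(\log B)$ such that:

- $V$ contains $0$, $h^2$, $h^3$ and all the numbers $\theta/\gamma$;
- every positive element other than $1/H$ is a sum of two positive elements.

**The new indices.** Adjoin four *classes* $\mu=1,\dots,4$ of indices. Each class has one index $u$ for every integer *tag* $n_u\in[-B,B]$.

An *ordinary type* is a pair consisting of a column $y$ with entries in $\{0,\pm\gamma\}$ and a row $\chi$ with entries in $V$. Each has at most two nonzero entries, and $y_{j_0}=\chi_{k_0}=\chi_{k_1}=0$. For an index $u$ of class $\mu$ and type $(y,\chi)$, put

$$Y_u=Y^\mu+y,\qquad X_u=X^\mu+\chi+n_uh^3e_{k_1}^T,\qquad T_u=Y_uX_u .$$

For a set $S$ of new indices, put $T(S)=\sum_{u\in S}T_u$.

For each link $k\to j$ of each clause test, reserve two indices of class 1. Give them the *special* types

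$$(\gamma e_j,\ \pm h^2e_k^T+2h^2e_{l^*}^T),\qquad(0,\ \mp h^2e_k^T+2h^2e_{l^*}^T).$$

Let $S^*$ be the set reserved for that test. On the columns $P_r\cup\{i_l\}$, with suitable signs, $-T(S^*)$ consists of exactly the links. By Lemma 1(a),

$$((E(e)-T(S^*))/P_r)_{oi_l}=t_l. \tag{11}$$

Give all other indices independent, uniformly random ordinary types. There are $O(\log^2B)$ types. Thus, for large $B$, we may assume:

(T) for every class, ordinary type and integer $|n|\le B+1$, there are 1000 disjoint pairs of indices of that class and type whose tags add up to $n$.

Finally, let $Y$ have columns $Y_u$, let $X$ have rows $X_u$, and put

$$M[e]=\begin{pmatrix}E(e)&Y\\X&I\end{pmatrix},\qquad M(x)=M[e(x)].$$

The order is that of $E$ plus $8B+4$, so every large order is obtained. Each principal minor of $M(x)$ is a principal minor of some $E(e(x))-T(S)$, and this matrix is $E^0+O(Bh)$. Hence $M(x)$ is nondegenerate for $x\in Z$.

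## 4. Proof of sufficiency

We show that $M(x)\in Q$ for $x\in Z$. For a gap test, write

$$t(S)=((E(e)-T(S))/P_\alpha)_{oi}.$$

**Lemma 5.** *If $|S|\le99$, then $t(S)=0$ or $|t(S)|>8\delta$.*

*Proof.* The number $t(S)$ is a quotient of minors, and its denominator is bounded. Its numerator is a minor of a fixed rational matrix plus at most $r+99$ rank-one matrices. Up to a fixed factor, these have entries in $H^{-1}\mathbb Z$. A nonzero value is therefore at least a constant times $H^{-r-99}$, which exceeds $h^{14r^3}$. On the other hand, $\delta=O(h^{2r^4})$. □

Suppose some right-hand side has no solution. The new variables are determined by the old ones through $z_u=(-q_u-X_uz)_+$. Substitute these and move the value at $z=0$ into $p$. This gives a problem (3) with $\operatorname{Lip}\psi\le\varepsilon_0$. By Lemma 3, some test fails. Let $s$ be its count, and put

$$a_u=-q_u-X_uz^{\{c\}},\qquad S=\{u:a_u>0\}.$$

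The switch columns of block $\alpha$ vanish on $P_\alpha$. Between two branches, each $z_u$ changes by $O(h)$, so the coordinates in $P_\alpha$ change by $O(Bh)$. Consequently

$$-q_u-X_uz^\sigma=\begin{cases}a_u\pm\zeta_\pm h+O(Bh^2)&\text{if }\sigma=\{c,l^\pm\},\\ a_u+O(Bh^2)&\text{otherwise,}\end{cases} \tag{12}$$

where $\zeta_\pm=z^\sigma_{l^\pm}\in[\frac12,2]$.

For $\sigma=\{c,l\}$, eliminating $P_\alpha\cup c$ gives

$$w_m(z^\sigma)-w_m(z^{\{c\}})=z_l^\sigma E_{ml}+\sum_u\lambda_u\,(\text{change in }z_u). \tag{13}$$

Here $\lambda_u=\ell^\alpha Y_u+o(1)$, so $|\lambda_u-1|<1/(100\bar s)$. Since the test fails, (13) is negative. Put

$$A_u^+=\frac{(a_u+\zeta_+h)_+-(a_u)_+}{\zeta_+h},\qquad A_u^-=\frac{(a_u)_+-(a_u-\zeta_-h)_+}{\zeta_-h}.$$

Then $A_u^-\le\mathbf1_{u\in S}\le A_u^+$. As $B^2h\to0$, equations (9), (12) and (13) give

$$\sum\lambda_uA_u^+<s+\tfrac1{10}+o(1),\qquad\sum\lambda_uA_u^->s-\tfrac1{10}-o(1).$$

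It follows that $|S|=s$. It also follows that $|a_u|>h/4$ for every $u$, since otherwise $A_u^+-A_u^-\ge1/2$.

By (12), on every branch not containing $l^\pm$, the positive new variables are exactly those in $S$. Formula (5) therefore applies to these branches, with $F=E(e)-T(S)$.

Suppose the test is a gap test. The rows $X_u$, $u\in S$, have nonzero entries at no more than 198 of the switches $d^\pm$. So some pair in the group is untouched, and for that pair $(F/P_\alpha)_{od^\pm}=\pm\delta$. The first and third branches of (7) give $0<\varsigma b_o<2\delta$. The other two then give $-8\delta<\varsigma t(S)<0$. This contradicts Lemma 5.

Suppose it is a clause test. For $l=l^*$, the change in $z_u$ is zero outside $S$, and it is $-z^\sigma_{l^*}X_{ul^*}+o(h^2)$ in $S$. Hence (13) gives

$$\sum_{u\in S}\lambda_uX_{ul^*}>(2s-\tfrac12-o(1))h^2 .$$

We have $X_{ul^*}=2h^2$ on $S^*$ and $X_{ul^*}\le h^2$ elsewhere, so $S=S^*$. By (8) and (11), all the $t_l$ are negative. This contradicts Lemma 4.

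Thus $M(x)\in Q$.

## 5. Proof of necessity

Fix $x\in Z$, and keep $B$ fixed from now on. For $M'$ near $M(x)$ and a set $S$ of new indices, let $F'(S)$ be the restriction of $M'/S$ to the indices of $E$.

Let $\mathcal T$ be the finite family of functions $M'\mapsto(F'(S)/P_\alpha)_{oi}$ for which:

- $o$ is a meter and $i$ is an input of a block $\alpha<r$;
- $|S|\in\{0,1,2,4,99\}$ and $t(S)=0$;
- $T(S)$ vanishes on the columns of some group in block $\alpha$.

**Lemma 6.** *If $M'\in Q$ is sufficiently close to $M(x)$, then all functions in $\mathcal T$ vanish at $M'$. If in addition $M'=M[e]$, then $e$ satisfies all the diagrams.*

*Proof.* First, Lemma 3(b) cannot apply to any $F'(S)$. Suppose that it supplied a vector $p$. Choose a right-hand side for $M'$ such that, when the old variables $z$ vanish, we have $z_u=\Theta$ on $S$, $w_u=\Theta$ at the other new indices, and $w=p$ in the old rows.

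The new diagonal block is close to $I$. Eliminating it gives a problem (3) with a small Lipschitz constant. The old part of any solution is therefore bounded independently of $\Theta$. For large $\Theta$ it solves $(p,F'(S))$, which is impossible.

If $|S|=s$, then (9) shows that the coefficients of $l^\pm$ in (5) are negative. So is the coefficient of $l^*$ when $S=S^*$. A small $b_m>0$ thus satisfies (4) for all branches containing $c$.

Now let $t'\neq0$ be the value at $M'$ of a function in $\mathcal T$. Use the gap test with $\varsigma t'<0$ and with a group on which $T(S)$ vanishes. As $M'\to M(x)$, we have $t'\to0$, and the coefficients of $d^\pm$ tend to $\pm\delta$. So $b_o=-t'/4$ satisfies (4) for the branches (7), a contradiction.

Similarly, if a diagram is not satisfied, take $S=S^*$ and a small $b_o>0$. □

**Lemma 7.** *If a tangent vector $\dot M$ at $M(x)$ annihilates the differentials of all functions in $\mathcal T$, then it is the sum of an infinitesimal rescaling and a change in the free entries.*

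*Proof.* Denote the blocks of $\dot M$ by $\dot E,\dot Y,\dot X,\dot N$. After subtracting a rescaling, we have $\dot N_{uu}=0$. Put $\dot T_u=\dot Y_uX_u+Y_u\dot X_u$.

Consider a function in $\mathcal T$, and write $P=P_\alpha$ and $F=E(e)-T(S)$. The submatrix of $F$ with rows $P\cup o$ and columns $P\cup i$ is singular. Let $\ell$ and $\pi$ be its left and right null vectors, normalized by $\ell_o=\pi_i=1$ and extended by zero. The hypothesis says that

$$\ell\Big(\dot E-\sum_{u\in S}\dot T_u+\sum_{u,v\in S}Y_u\dot N_{uv}X_v\Big)\pi=0. \tag{14}$$

*Step 1: $\dot N=0$.* Use block 1, where $P=\emptyset$. Any four new indices leave one of the nine groups untouched.

Let $u,v$ have different classes $\mu,\mu'$. Choose $o\in O_\mu$ and $i\in I_{\mu'}$ outside the supports of their types. Then $Y_{ov}=X_{ui}=0$, while $Y_{ou}X_{vi}\ne0$. So $t$ vanishes on $\emptyset$, $\{u\}$, $\{v\}$ and $\{u,v\}$. The alternating sum of the four equations (14) gives $\dot N_{uv}=0$.

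Now let $u\ne v$ have the same class. Choose $\bar u$ and $\bar v$, one from each of the two classes of opposite parity, with tags $-n_u$ and $-n_v$. Choose $o\in O_0$ outside the supports of the four columns $y$.

For $i=k_0$ and for $i=k_1$, the function $t$ vanishes on $\emptyset$, $\{u,\bar u\}$, $\{v,\bar v\}$ and their union. The alternating sum gives

$$\dot N_{uv}X_{vi}+\dot N_{vu}X_{ui}=0.$$

Since $n_u\ne n_v$, these two equations force $\dot N_{uv}=0$.

*Step 2: exchanges.* Work within one class $\mu$. A *triple* of type $(y,\chi)$ consists of one index of that type and two of type $(y,0)$, with total tag zero. Its value of $T$ is

$$(Y^\mu+y)(3X^\mu+\chi).$$

Allowing total tag $\pm1$ adds $\pm h^3e_{k_1}^T$ to $\chi$. By (T), any index can be completed to a triple, and all triples needed below can be chosen disjoint.

Count the *excess* of a triple over $3Y^\mu X^\mu$. Then:

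- triples of types $(y,\chi),(y,-\chi),(-y,0),(-y,0)$ have total excess $0$;
- triples of types $(y,\chi),(0,-\chi),(-y,0)$ have total excess $y\chi$;
- triples of types $(0,\chi)$ and $(y,0)$ have excess $Y^\mu\chi$ and $3yX^\mu$, respectively.

Thus any set $A$ of at most six ordinary indices extends to at most 24 triples of total excess zero. At most nine more triples produce the last three terms of (10). Padding with triples of type $(0,0)$ gives a set $S\supset A$ with $|S|=99$ and $T(S)=\Delta$. The corresponding function belongs to $\mathcal T$.

Suppose $|A'|=|A|$ and $T(A')=T(A)$. We may choose $S\setminus A$ disjoint from $A'$, and then replace $A$ by $A'$. This leaves $\ell$ and $\pi$ unchanged, so (14) gives

$$\ell\,(\dot T(A)-\dot T(A'))\,\pi=0 .$$

The vector $\pi$ is an affine function of $f$ alone, and its values span $\mathbb R^{P\cup i}$. Likewise $\ell$ is an affine function of $g$ alone, and its values span $\mathbb R^{P\cup o}$. By (P2),

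$$\dot T(A)=\dot T(A')\quad\text{in every position that is not free.} \tag{15}$$

*Step 3: there are matrices $\eta,\xi$ with $\dot T_u=\eta T_u+T_u\xi$ throughout the class.* Let $\varphi(u)$ be the entry of $\dot T_u$ in a fixed position that is not free.

By (15), the sum of $\varphi$ over a pair of type $(y,0)$ with total tag $n$ depends only on $y$ and $n$. Call it $\Phi_y(n)$. Exchanging two pairs gives

$$\Phi_y(n+1)+\Phi_y(0)=\Phi_y(n)+\Phi_y(1).$$

So $\Phi_y$ is affine on $[-B-1,B+1]$, say with slope $a(y)$. Exchanging triples now shows that

$$\varphi(u)=\varphi_0(y,\chi)+a(y)n_u$$

for ordinary indices.

Exchange triples of types $(y,\chi),(y,\chi')$ for triples of types $(y,\chi+\chi'),(y,0)$. By the choice of $V$, this shows that $\varphi_0$ is affine in $\chi$. The same exchange extends the formula to special indices, because each special $\chi$ is a sum of two ordinary ones. The analogous exchanges in $y$, with total tags 0 and 1, show that $\varphi_0$ and $a$ are affine in $y$.

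The coordinates $Y_{j_0u}$ and $X_{uk_0}$ are nonzero constants. Hence each entry $(j,k)$ of $\dot T_u$ that is not free is a bilinear form $b_{jk}(Y_u,X_u)$.

Abbreviate both $j_0$ and $k_0$ by $0$. No position in row $j_0$ or column $k_0$ is free. Differentiating a $2\times2$ minor of $T_u$ gives

$$Y_0X_0b_{jk}+Y_jX_kb_{00}=Y_jX_0b_{0k}+Y_0X_kb_{j0}. \tag{16}$$

This is a polynomial identity in $Y,X$. Indeed, it is quadratic in each of them, every ordinary type occurs with at least three tags, and a quadratic polynomial is determined by its values on $3\times3$ grids in the coordinate planes.

Setting $Y_0=X_0=0$ in (16) shows that $b_{00}=X_0\eta_0(Y)+Y_0\xi_0(X)$ for some linear forms $\eta_0,\xi_0$. Setting them to zero one at a time gives linear forms $\eta_j,\xi_k$ with

$$b_{0k}=X_k\eta_0(Y)+Y_0\xi_k(X),\qquad b_{j0}=X_0\eta_j(Y)+Y_j\xi_0(X).$$

These forms define $\eta$ and $\xi$. The matrix $\dot T_u-\eta T_u-T_u\xi$ is tangent at $T_u$ to the rank-one matrices, and it vanishes on row $j_0$ and column $k_0$. It is therefore zero.

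*Step 4: the matrix $\dot E$.* Put $C=\dot E-\eta E(e)-E(e)\xi$. For $F=E(e)-\Delta$, equation (14) becomes

$$\ell C\pi+\ell\eta(F\pi)+(\ell F)\xi\pi=0. \tag{17}$$

The vector $F\pi$ vanishes on $P\cup o$ and is an affine function of $f$ alone. Similarly, $\ell F$ vanishes on $P\cup i$ and is an affine function of $g$ alone. So (17) is affine in each of $f$ and $g$, and it holds for all $f,g$.

For $k\notin P\cup o$, adding $e_k$ to $f$ leaves $\pi$ unchanged and subtracts $e_k$ from $F\pi$. Thus $\ell\eta e_k=0$ for all $\ell$. By (P1), $\eta$ is diagonal. The same argument applies to $\xi$.

Now (17) reads $\ell C\pi=0$. By (P2), $C$ is supported on the free positions.

The nonzero entries of $E(e)$ that are not free connect all its rows and columns, because they include the diagonal and column $j_0$. Hence the pairs $(\eta,\xi)$ obtained from the four classes agree up to adding $(aI,-aI)$, and we may use a single pair.

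Finally, Step 3 gives scalars $a_u$ with

$$\dot Y_u=\eta Y_u+a_uY_u,\qquad \dot X_u=X_u\xi-a_uX_u .$$

Apart from $C$, the vector $\dot M$ is therefore an infinitesimal rescaling. □

*Proof of the Theorem.* Choose a maximal subfamily of $\mathcal T$ with independent differentials at $M(x)$. Near $M(x)$ its zero set is a manifold. The map $(D,D',e)\mapsto DM[e]D'$ takes values in this zero set, and by Lemma 7 it is a submersion onto the manifold at $(I,I,e(x))$.

By Lemma 6, every Q-matrix sufficiently near $M(x)$ is therefore a rescaling of some $M[e]$ with $e$ near $e(x)$. By Lemmas 6 and 4, $e=e(x')$ for some $x'\in Z$.

For each $x\in Z$ choose such a neighborhood, consisting of nondegenerate matrices. Let $U$ be the union of all their rescalings. Together with Section 4, this gives (2).

The nonzero entries of $M(x)$ that are not free are independent of $x$, and they connect all rows and columns. The corresponding entries of $DM(x)D'$ thus determine $D$ and $D'$ rationally, up to replacing them by $aD$ and $a^{-1}D'$. The free entries then determine $x$. □

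## Appendix: Existence of the bordering

We prove Lemma 1. Apart from the data of that lemma, the notation here is independent of the preceding sections.

We use the visibility interpretation of Kelly and Watson [6]. Let the last pair of columns be $-\hat a,-\hat b$, and let $\Sigma$ be the union of the complementary cones of the other pairs. Then $p$ has a solution exactly when $p+\lambda\hat a$ or $p+\lambda\hat b$ lies in $\Sigma$ for some $\lambda\ge0$.

We build $\Sigma$ so that the two viewpoints can see a common point only near finitely many targets. Across one line of sight to each target we place a flat copy of the range of the relevant $N_\alpha$. All choices can be made rational.

**The barriers.** Use coordinates $X=(x,t_1,\dots,t_{r+100},\mu)$. Here $x\in\mathbb R^L$, and $\mu$ has one coordinate for each pair $v=(\alpha,q)$ with $q\in W_\alpha$. Let $N=\bigoplus N_\alpha\oplus I$ act on this space, and put $t=t_1$.

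Choose successively $\theta$ small, $T$ large, $\Lambda$ large and $\theta'$ small. Let $q^0=(q^0_\alpha)_\alpha$. Obtain $x^v$ from $q^0$ by replacing its block $\alpha$ with $q^0_\alpha+(q-q^0_\alpha)/(1-10\theta)$. For small $\theta$, the hypothesis about $\partial K_\alpha$ still holds on these slightly longer segments. Put

$$x(\mu)=q^0+\sum_v\mu_v(x^v-q^0),\qquad\lambda_a=\tfrac12\Big(1-\sum\mu_v-t\Big),\qquad\lambda_b=\tfrac12\Big(1-\sum\mu_v+t\Big).$$

The viewpoints $a$ and $b$ have $x=q^0$ and $\mu=0$. All the $t_l$ equal $-1$ at $a$ and $+1$ at $b$.

The *barriers* are the following functions:

$$(-\lambda_a)_+-\theta,\quad(-\lambda_b)_+-\theta,\quad(-\mu_v)_+-\theta',\quad(\pm(x_j-x_j(\mu)))_+-\theta',\quad(\pm(t_l-t))_+-\theta', \tag{18}$$

$$(2\theta-\lambda_a)_++(2\theta-\lambda_b)_+-\theta,\qquad(2\theta'-\mu_v)_++(2\theta'-\mu_{v'})_+-\theta'\quad(v\ne v'). \tag{19}$$

At $a$ and $b$, those in (18) are negative and those in (19) are positive.

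Suppose that along both $[a,X]$ and $[b,X]$, no barrier takes the opposite sign by more than $\theta'/2$. Applying the first function in (19) at the two midpoints gives $\lambda_a(X),\lambda_b(X)<4\theta$. The other barriers then show that, for some $v$,

$$|t|\le6\theta,\quad\mu_v=1+O(\theta),\quad\mu_{v'}=O(\theta')\ (v'\ne v),\quad x=x(\mu)+O(\theta'),\quad t_l=t+O(\theta'). \tag{20}$$

**The complementary pairs.** The first pairs are the $(w_j,z_j)$ of $N$. There are also $k$ pairs $(\sigma_j,\sigma_j')$ called *keys*, and pairs $(h_\nu^+,h_\nu^-)$ called *hinges*. A point $(\hat x,y,u,d)$ belongs to $\Sigma$ when the following system has a nonnegative complementary solution:

$$\begin{aligned}
\sigma+\sigma'&=y,& w&=\hat x+Nz+s(\sigma,y_1),\\
h_\nu^+-h_\nu^-&=u_\nu+R_\nu z+c_\nu(\sigma,y_1),& \sum_\nu h_\nu^+&=d+\tau y_1 .
\end{aligned} \tag{21}$$

Here $s$ and the $c_\nu$ are linear, and $\tau$ is near 1. These equations express $(\hat x,y,u,d)$ linearly in the variables, so they define the columns. The number of pairs is one less than the dimension. We call $\sum h_\nu^+-d-\tau y_1$ the *residual*.

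A hinge *reads* an affine function $g(X)$ if $R_\nu z$ is the linear part of $g$ evaluated at $-Nz$. We provide:

- one hinge reading each affine function whose positive part occurs in a barrier;
- one hinge reading $Tt_l$, for each $l$;
- one hinge for each facet inequality $F(z_{L_\alpha})\le0$ of $K_\alpha$, with $R_\nu$ the linear part of $\Lambda F$;
- one *default guard* for each block, with $R_\nu z$ a multiple of $\sum_{j\in L_\alpha}z_j$ that is at least 10 on every nonzero solution for a right-hand side $\ge\frac12\mathbf1$;
- further guards, described next, and blank hinges with $R_\nu=0$.

We shall prescribe several *settings*: one for each $\alpha$, called a *site*; one for each barrier; and two extra ones. Let $R$ be their number. A setting specifies a set $J$ of keys with $\sigma_j>0$. It labels each index of $N$ as $z$, $w$ or *local*, and each hinge as *on*, *off* or *local*.

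At site $\alpha$, block $\alpha$ is local. The indices in $\Pi_\alpha$ are labelled $z$, and the other indices of $L$ are labelled $w$. In all other settings, every index of $N$ is labelled $z$.

For each setting and each block that is not local in it, add a *guard* with

$$R_\nu z=\sum_{j\text{ labelled }w}z_j+\sum_{j\text{ labelled }z}(Nz)_j,$$

where the sums run over that block. The guard is off in its own setting.

In a barrier setting, the hinges of that barrier are local. In these settings and the two extra ones, two blank hinges are on and all remaining hinges are off.

At site $\alpha$, the facet hinges of $K_\alpha$ are local. Otherwise, a hinge whose $R_\nu$ involves block $\beta$ is off at sites $1$, $\beta$ and $r$. No hinge involves two blocks. All remaining labels at the sites, and all the sets $J$, are chosen by fair coins. A further coin assigns each site to $a$ or to $b$.

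Take $k\ge(R+C)^5$, where $C$ is a large absolute constant, and let $k$ exceed the number of nonblank hinges by at least two. Using blanks, we can make the number of hinges any integer between $k$ and $2k$.

With probability at least $1/2$, the following hold.

(R1) At every site, at least two hinges are on. For some $l$, the index $t_l$ is labelled $z$ and the hinge reading $Tt_l$ is on.

(R2) The indicator vectors of the settings satisfy $(2J_i-\mathbf1)\cdot J_{i'}=\frac k2\delta_{ii'}+O(k^{2/3})$.

(R3) After deleting any three coordinates, the only 0–1 vectors in the span of the $J_i$ are zero and the $J_i$ themselves.

The first two follow from binomial tail bounds. The third is in the spirit of Odlyzko [9], and here it is elementary. An offending coefficient vector is determined by $R$ coordinates and their 0–1 values. Each other coordinate gives a value in $\{0,1\}$ with probability at most $3/4$. The probability of failure is therefore at most $k^3(2k)^R(3/4)^{k-R-3}$, apart from that of (R2).

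**The coefficients.** Give the first $k$ hinges the triples of keys $(j,j+1,j+2)$, taken modulo $k$. Give the others distinct triples $(j,j+3,j+5)$. A hinge with triple $(j,j',j'')$ has two *walls*, the key sets $\{j,j'\}$ and $\{j,j''\}$. All walls are distinct.

Let $p^0=(0,\mathbf1,0,0)$. In each setting, we want a solution of (21) at $p^0$ such that:

- the labelled variable at each nonlocal index of $N$ has a very small positive value;
- all local variables vanish;
- $h_\nu=h_\nu^+-h_\nu^-$ is positive at hinges that are on, and slightly negative at those that are off.

For each wall we want a solution with $z=0$ and $w\ge\frac12\mathbf1$, in which its own hinge has value $\tau$ and all other hinges are negative.

By (R2), bounded values on the $J_i$ can be interpolated by a linear form whose coefficients are $O(R/k)$ and vanish on a given triple. We can therefore take

$$s=y_1\mathbf1+(\text{small terms}),\qquad c_\nu=-5y_1+4\sigma_j+2\sigma_{j'}+2\sigma_{j''}+(\text{small terms}),\qquad\tau=1.$$

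Choose the value of each guard in its own setting so close to zero that it is positive at every other solution for that block.

Now perturb $\tau$ and the $c_\nu$ generically, subject to the required equalities. We claim that $p^0$ then has no solutions besides the intended ones.

Since $N$ is nondegenerate, there are only finitely many candidates $(J,z)$. For an unintended candidate, let $O$ be its set of positive hinges. It suffices to show that $\sum_{\nu\in O}h_\nu-\tau$ is not identically zero as a function of the parameters. This is clear if $O=\emptyset$.

If $J$ belongs to a setting, then $O$ contains a guard whose value can be varied freely. Otherwise we can vary $h_\nu$, for $\nu\in O$, unless $J$ lies in the affine span of the settings and the two walls of $\nu$.

By (R3), such a $J$ is either a wall of $\nu$ or has the form $J_i\pm(e_{j'}-e_{j''})$. In either case $J$ determines $\nu$, so only the case $O=\{\nu\}$ remains. If $J$ is a wall, then $z\ne0$, so $\nu$ is a default guard and $h_\nu>\tau$. In the other case, we can hold $h_\nu$ fixed and vary $\tau$, because another hinge is on in setting $i$. This proves the claim.

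The homogeneous system (21) has only the zero solution. So all solutions near $p^0$ are close to intended ones. Conversely, near each intended solution we can solve all equations but the last and evaluate the residual. At a site, this requires a solution for the local block. For the walls and the other settings, the residual is a single continuous function.

**Placing the barriers.** Work in the chart $y_1=1$. Write $\hat x=\omega X$, and let $\omega\to0$. Put $\hat a=(\omega a,\mathbf1,0,0)$, and define $\hat b$ likewise.

Change the $c_\nu$ by $O(\omega)$ as follows.

- At its two walls, each hinge takes the values $\tau\mp\omega^3$.
- In the two extra settings, the residuals at $p^0$ become $\pm\omega^2$.
- Each local hinge takes $\omega$ times the constant term of its affine function.
- In the remaining settings, a hinge that is on supplies any desired constant term for the residual.

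For $y=\mathbf1$ and $u=d=0$, the residual of a barrier setting can thus be made equal to $\omega$ times that barrier.

At site $\alpha$, the residual divided by $\omega$ is

$$\phi_\alpha(X)+\Lambda\sum_F F(z)_+ , \tag{22}$$

where $z$ solves $(x_\alpha,N_\alpha)$. The function $\phi_\alpha$ is affine and independent of $x_\alpha$. Its constant term can be chosen so that

$$\phi_\alpha=n_\alpha T(t\pm10\theta)+O(1),\qquad n_\alpha\ge1. \tag{23}$$

This holds for bounded $X$ with $t_l=t+O(\theta')$ and $x_\beta=q^0_\beta+O(\theta')$ for $\beta\ne\alpha$. The error bound is independent of $T$ and $\Lambda$, because $\theta'$ was chosen last. We take the plus sign at sites assigned to $a$, and the minus sign at sites assigned to $b$.

Neither viewpoint lies in $\Sigma$, so the completed problem has the $R_0$ property.

Site $\alpha$ determines a complementary basis. Follow its labels, treating local indices as $w$ and local hinges as off, and include the column of its viewpoint. By (23), this basis is nonsingular. Define $E$ using the basis of site 1, and let $P_\alpha$ be the set of pairs at which the two bases differ.

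For $j\in L_\beta$, equations (21) express the column of $z_j$ through the $w$-columns of block $\beta$ and the $h^-$-columns of hinges involving that block. The latter are basic at sites $1$, $\beta$ and $r$. This proves (a). The statements about size and randomness follow from the construction.

**Proof of (b).** Suppose the residual of a wall, or of a setting other than a site, takes opposite signs at two points of the ray $p+\lambda\hat a$. Suppose also that the part of the ray between them, normalized to $y_1=1$, lies near $p^0$.

On the corresponding solutions, use $\lambda$ and $(\hat x,y,u)$ as coordinates. The map then has degree $\pm1$ over $p$, by the sign change in its last component. So $p$ is stable. The same holds for $\hat b$.

Let $p\ne0$ be unstable. Follow its ray inward from a viewpoint that is not a negative multiple of $p$. As long as we stay near $p^0$, all these residuals retain their weak signs.

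The walls then give $y_{j'}\le(1+O(\omega^3))y_{j''}$ around a cycle through all the keys. Hence $y=\mathbf1+O(\omega^3)$ and $u_\nu=d+O(\omega^3)$. The two extra settings give $d=O(\omega^2)$, and the barriers (18) bound $X$. The normalized ray therefore never leaves the neighborhood of $p^0$.

It follows that $y_1(p)>0$, and the argument applies from both viewpoints. So (20) holds for some $v=(\alpha,q)$.

By (23), the segment from the viewpoint of site $\alpha$ crosses the hyperplane of that site before reaching $p$. At the crossing, $x_\alpha=q+O(\theta)$. For $z\in K'_\alpha$, the facet hinges are strictly off. All other basic variables outside $L_\alpha$ are positive as well. After rescaling $p$, this is (b).

**Proof of (c).** Let $v=(\alpha,q)$, and suppose that site $\alpha$ is assigned to $a$; the other case is symmetric. Work with $y=\mathbf1$, $u=d=0$, $x=x(\mu)$ and all $t_l=t$.

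For $\mu=(1-10\theta)e_v$ we have $x_\alpha=q$, and $\phi_\alpha$ vanishes at some $t=-10\theta+O(1/T)$. Extend the segment from $a$ through this point until $\mu=e_v$. Let $p$ be its endpoint, at which $t=O(1/T)$.

On $[a,p]$ and $[b,p]$, the residuals of the walls, the barriers and the extra settings never vanish. The sites $\beta\ne\alpha$ have no solutions there, since $x_\beta=q^0_\beta$.

Along both segments, every solution of $(x_\alpha,N_\alpha)$ either lies in $K_\alpha$ or stays a fixed distance from it. In the latter case (22) is positive, because $\Lambda$ was chosen after $T$. In the former case (22) vanishes only at the chosen crossing point. After rescaling $p$, this proves (c). □

## References

1. Adiprasito, K. A. and A. Padrol: "A universality theorem for projectively unique polytopes and a conjecture of Shephard," *Israel Journal of Mathematics* 211 (2016), pp. 239–255.
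2. Cottle, R. W., J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
3. Cottle, R. W. and R. von Randow: "On Q-matrices, centroids and simplotopes," Technical Report 79-10, Department of Operations Research, Stanford University, 1979.
4. De Loera, J. A. and W. D. Morris, Jr.: "Q-matrix recognition via secondary and universal polytopes," *Mathematical Programming* 85 (1999), pp. 259–276.
5. Ghorbal, K. and C. Kozaily: "On covering Euclidean space with Q-arrangements of cones," arXiv:2203.12333.
6. Kelly, L. M. and L. T. Watson: "Q-matrices and spherical geometry," *Linear Algebra and Its Applications* 25 (1979), pp. 175–189.
7. Mnëv, N. E.: "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry – Rohlin Seminar*, Lecture Notes in Mathematics 1346, Springer, 1988, pp. 527–543.
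8. Naiman, D. Q. and R. E. Stone: "A homological characterization of Q-matrices," *Mathematics of Operations Research* 23 (1998), pp. 463–478.
9. Odlyzko, A. M.: "On subspaces spanned by random selections of ±1 vectors," *Journal of Combinatorial Theory, Series A* 47 (1988), pp. 124–133.
10. Samelson, H., R. M. Thrall and O. Wesler: "A partition theorem for Euclidean n-space," *Proceedings of the American Mathematical Society* 9 (1958), pp. 805–807.
11. Watson, L. T.: "Some perturbation theorems for Q-matrices," *SIAM Journal on Applied Mathematics* 31 (1976), pp. 379–384.
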